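# On the predictive potential of kernel principal components: a proof by volume

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jones, Artemiou and Li (2020) found the exact probability that a function of the response is more strongly correlated with one kernel principal component than with a lower-ranking one. Their theorem takes the covariance operator to be unitarily invariant and allows an arbitrary conditional distribution for the response. We give a short, self-contained proof of the full theorem. The higher-ranking component wins precisely when the regression function lies in a certain wedge. This wedge covers every nonzero point with the same probability, so that probability is the expected fraction of the unit ball it occupies. The argument needs no theorem on Cauchy ratios and never determines the distribution of the eigenfunctions given the eigenvalues.

**MSC subject classifications:** Primary 62H25; secondary 60D05.

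**Keywords and phrases:** Dimension reduction, geometric probability, kernel principal components, unitary invariance.

**Contents**

1. Introduction
2. Technical setting for KPCA
3. Predictive power with finite-dimensional kernels
4. Scope of the hypotheses
5. Conclusion

## 1. Introduction

Kernel principal component analysis (KPCA), due to Schölkopf, Smola and Müller (1998), ranks nonlinear functions of a predictor $X$ by their variance. The ranking ignores the response $Y$, yet the leading components are routinely used to predict it. Cook (2007) reviews the long dispute over the same practice in linear regression.

Li (2007) suggested that the practice succeeds on average over randomly chosen problems. Artemiou and Li (2009) proved a version of this for the linear model: when $i<j$, the $i$th component is more likely than not to have a larger squared correlation with $Y$ than the $j$th. Under stronger symmetry assumptions, Ni (2011) evaluated the probability as

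$$
(2/\pi)\,E\{\arctan[(\lambda_i/\lambda_j)^{1/2}]\}, \tag{1}
$$

where $\lambda_k$ is the variance of the $k$th component.

Jones, Artemiou and Li (2020), henceforth JAL, showed that (1) persists for KPCA with no model linking $Y$ to $X$. This is their theorem 4 and their main result. Jones and Artemiou (2021) later weakened a conditional independence assumption and gave an infinite-dimensional variant, and the thesis of Jones (2023) also treats the subject. We rely on the abstracts for these last two works. Our comparison is with the proof in JAL, the simplest known to us.

That proof separates the eigenvalues from the eigenfunctions, and must then find the conditional distribution of a ratio of Fourier coefficients. It has four stages.

1. Invariant random functions are identified with spherical vectors, so that a theorem of Arnold and Brockett (1992) makes their coefficient ratios Cauchy (lemmas 1–3 and proposition 1).
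2. The Cauchy law is carried over to a fixed function and a random orthogonal pair. This is done by introducing an auxiliary random function, conditioning on it, and then conditioning on the pair (lemma 4).
3. A pair of eigenfunctions, taken modulo sign, is shown to remain invariant given its eigenvalues (theorem 3).
4. The argument is repeated given the random distribution of $Y|X$ (theorem 4).

We keep the eigenvalues and eigenfunctions together in one random set, a wedge. Only one number then has to be found, the probability that the wedge covers a given point, and one exchange of integrals finds it. The arctangent in (1) is half the opening angle of the wedge.

Several ingredients are borrowed. The covariance calculation in section 3.2 is that of JAL, and the idea of averaging over directions underlies their lemma 4. The identity between the expected volume of a random set and the integral of its coverage probability is associated with Robbins (1944). Measuring a double wedge by its angle is classical, and is familiar from the random hyperplane argument of Goemans and Williamson (1995). Our contribution is to apply the averaging to the whole event, eigenvalues included, which makes the intermediate distributional results unnecessary.

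Section 2 fixes the setting and section 3 contains the entire proof. Section 4 comments on the hypotheses, and section 5 concludes.

## 2. Technical setting for KPCA

We write $\perp\!\!\!\perp$ for independence and $\overset{\mathcal D}{=}$ for equality in distribution. Let $\mathcal H$ be a real Hilbert space of measurable functions on the range of $X$, with inner product $\langle\cdot,\cdot\rangle$. As in section 4 of JAL, its dimension $n$ is finite.

The covariance operator of $X$ is a random, self-adjoint, positive semidefinite operator $\Sigma$ on $\mathcal H$ satisfying

$$
\mathrm{Cov}[f(X),h(X)\mid\Sigma]=\langle f,\Sigma h\rangle,\qquad f,h\in\mathcal H. \tag{2}
$$

Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be its eigenvalues and $u_1,\dots,u_n$ corresponding orthonormal eigenfunctions, chosen as measurable functions of $\Sigma$. The $k$th kernel principal component is $u_k(X)$.

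A random conditional distribution $\nu$ is a random element whose values are probability kernels $(A,x)\mapsto\nu(A,x)$. The notation $Y|(X,\nu)\sim\nu$ says that $\nu(\cdot,X)$ is a conditional distribution of $Y$ given $(X,\nu)$. Whenever a correlation is written, the variances in it are understood to be finite.

## 3. Predictive power with finite-dimensional kernels

We first compute the probability that a random wedge covers a point, and then recognise the comparison of correlations as such a covering event.

### 3.1. Unitarily invariant operators and their wedges

The following two conditions on $\Sigma$ are those of JAL.

**Definition 1.** *We call $\Sigma$ unitarily invariant when $U\Sigma U^{-1}\overset{\mathcal D}{=}\Sigma$ for each fixed unitary operator $U$ on $\mathcal H$.*

**Assumption 1.** *The positive eigenvalues of $\Sigma$ are almost surely simple.*

For $i<j\le n$, define the double wedge

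$$
W(\Sigma)=\{h\in\mathcal H:\ \lambda_i\langle h,u_i\rangle^2\ge\lambda_j\langle h,u_j\rangle^2\}.
$$

Where $\lambda_i$ and $\lambda_j$ are simple, both sides of the inequality are continuous functions of $(h,\Sigma)$, whatever signs the eigenfunctions are given. In particular, the condition $h\in W(\Sigma)$ is jointly measurable.

**Lemma 1.** *Let $\Sigma$ be unitarily invariant and satisfy assumption 1, with $\lambda_j>0$ almost surely. Then $P\{h\in W(\Sigma)\}$ equals (1) for every nonzero $h\in\mathcal H$.*

*Proof.* Put $q(h)=P\{h\in W(\Sigma)\}$. For unitary $U$, the operator $U\Sigma U^{-1}$ has eigenpairs $(\lambda_k,Uu_k)$, so its wedge is $UW(\Sigma)$. Invariance gives

$$
q(Uh)=P\{Uh\in W(U\Sigma U^{-1})\}=P\{Uh\in UW(\Sigma)\}=q(h).
$$

Also $q(ch)=q(h)$ for $c>0$. Any nonzero vector can be carried to any other by a unitary operator and a scaling, so $q$ takes a single value $q_0$ on $\mathcal H\setminus\{0\}$.

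Let $\mu$ be volume on the unit ball of $\mathcal H$, normalised to have total mass one. By Fubini's theorem,

$$
q_0=\int P\{h\in W(\Sigma)\}\,\mu(dh)=E\{\mu(W(\Sigma))\}. \tag{3}
$$

To measure a given wedge, write $\langle h,u_i\rangle=r\cos\theta$ and $\langle h,u_j\rangle=r\sin\theta$. Rotations in this plane preserve the ball and its volume, so $\theta$ is uniform on the circle under $\mu$. Outside the null set $r=0$, the wedge consists of the points with $\theta$ within $\alpha=\arctan[(\lambda_i/\lambda_j)^{1/2}]$ of $0$ or of $\pi$. Hence $\mu(W(\Sigma))=4\alpha/(2\pi)$, and (3) becomes (1). □

### 3.2. The case of an arbitrary conditional distribution

We can now prove theorem 4 of JAL.

**Theorem 1.** *Let $\Sigma$ be unitarily invariant and satisfy assumption 1, and let $\nu$ be a random conditional distribution with*

$$
Y|(X,\nu)\sim\nu,\qquad \nu\perp\!\!\!\perp(X,\Sigma),\qquad Y\perp\!\!\!\perp\Sigma\mid(X,\nu). \tag{4}
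$$

*Fix $i<j\le n$ and a measurable function $g$. Assume that, almost surely, the random function $m_\nu(\cdot)=\int g(y)\,\nu(dy,\cdot)$ lies in $\mathcal H$ and*

$$
\mathrm{Cov}[g(Y),u_k(X)\mid\nu,\Sigma]\ne0\qquad\text{for }k=i,j. \tag{5}
$$

*Then*

$$
P\bigl\{\mathrm{Corr}^2[g(Y),u_i(X)\mid\nu,\Sigma]\ge\mathrm{Corr}^2[g(Y),u_j(X)\mid\nu,\Sigma]\bigr\}
=\frac2\pi\,E\{\arctan[(\lambda_i/\lambda_j)^{1/2}]\}.
$$

JAL make two further assumptions: that $\nu$ almost surely does not make $Y$ independent of $X$, and that $\mathcal H$ contains all bounded measurable functions. Neither is needed here.

*Proof of theorem 1.* Since $\nu\perp\!\!\!\perp(X,\Sigma)$, identity (2) remains true when we condition on $(\nu,\Sigma)$. By expansion in a fixed basis, it then also holds when $f$ and $h$ depend measurably on $(\nu,\Sigma)$. The other two conditions in (4) give $E[g(Y)\mid X,\nu,\Sigma]=m_\nu(X)$. Therefore

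$$
\begin{aligned}
\mathrm{Cov}[g(Y),u_k(X)\mid\nu,\Sigma]&=\mathrm{Cov}[m_\nu(X),u_k(X)\mid\nu,\Sigma]=\lambda_k\langle m_\nu,u_k\rangle,\\
\mathrm{Var}[u_k(X)\mid\nu,\Sigma]&=\lambda_k .
\end{aligned}
$$

Condition (5) thus forces $m_\nu\neq0$, $\lambda_j>0$ and $\mathrm{Var}[g(Y)\mid\nu,\Sigma]>0$ almost surely, and

$$
\mathrm{Corr}^2[g(Y),u_k(X)\mid\nu,\Sigma]=\frac{\lambda_k\langle m_\nu,u_k\rangle^2}{\mathrm{Var}[g(Y)\mid\nu,\Sigma]},\qquad k=i,j.
$$

The denominator does not depend on $k$, so the event in the theorem is almost surely $\{m_\nu\in W(\Sigma)\}$. As $m_\nu$ is nonzero and independent of $\Sigma$, integrating lemma 1 over the distribution of $m_\nu$ shows that this event has probability (1). □

**Remark 1.** Taking $\nu$ nonrandom gives theorem 3 of JAL. The response enters the proof only through the real variable $g(Y)$, so $Y$ may take values in any measurable space.

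**Remark 2.** JAL suggest that the probability of an ordering of three components should also be computable. Let $i<j<l$ and suppose that (5) holds for $l$ too. Replace the wedge by the cone

$$
\{h:\ \lambda_i\langle h,u_i\rangle^2\ge\lambda_j\langle h,u_j\rangle^2\ge\lambda_l\langle h,u_l\rangle^2\}.
$$

Only the volume calculation changes. The cone meets the unit sphere of $\mathrm{span}(u_i,u_j,u_l)$ in eight congruent triangles. One of them is bounded by the planes with inward normals $(\sqrt{\lambda_i},-\sqrt{\lambda_j},0)$, $(0,\sqrt{\lambda_j},-\sqrt{\lambda_l})$ and $(0,0,1)$. Its angles are therefore $\pi/2$, $\beta$ and $\pi/2-\gamma$, where

$$
\beta=\arctan\sqrt{\lambda_j/\lambda_l},\qquad
\gamma=\arcsin\frac{\lambda_j}{\sqrt{(\lambda_i+\lambda_j)(\lambda_j+\lambda_l)}}.
$$

By Girard's theorem, its area is the angle sum minus $\pi$, namely $\beta-\gamma$. The cone thus fills the fraction $8(\beta-\gamma)/(4\pi)$ of the ball, and the three squared correlations follow the order of their eigenvalues with probability $(2/\pi)E(\beta-\gamma)$.

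## 4. Scope of the hypotheses

The two observations in this section play no part in the proof.

First, nothing is lost by taking $\mathcal H$ finite-dimensional while full invariance is assumed, an obstruction that JAL also note. Suppose that $\Sigma$ is compact and unitarily invariant on a space with an infinite orthonormal basis $e_1,e_2,\dots$. The variables $\langle e_k,\Sigma e_k\rangle$ share one distribution and tend to zero almost surely. They all vanish almost surely, so $\Sigma=0$.

Second, it matters that theorem 1 does not require $\mathcal H$ to contain all bounded measurable functions. If $\mathcal H$ contains a nonzero constant $c$, then (2) gives $\langle c,\Sigma c\rangle=0$. Invariance extends this to every member of an orthonormal basis, so again $\Sigma=0$ and (5) fails. Without that requirement the hypotheses are easily met. For example, let $\mathcal H$ be the linear functions on $\mathbb R^n$ with the Euclidean inner product, and let $\Sigma$ be a nonsingular Wishart matrix with identity scale. Take $X|\Sigma\sim N(0,\Sigma)$, $g(y)=y$ and $Y=b^{\mathsf T}X+\varepsilon$, where $b\ne0$ is fixed and $\varepsilon$ is standard normal and independent of $(X,\Sigma)$.

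## 5. Conclusion

The theorem of JAL follows from a covariance identity and the volume of a wedge. The identity shows that the higher-ranking component wins exactly when the regression function falls in the wedge. Unitary invariance makes the chance of this the same for every nonzero regression function, and hence equal to the wedge's expected share of the unit ball. This also explains why the answer depends neither on the relation between $X$ and $Y$ nor on the dimension of $\mathcal H$: the share of a ball occupied by a wedge is determined by its angle alone.
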